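\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\usepackage[margin=1.2in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title{Chains of interval $R_0$-matrices and the degree of the linear complementarity problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We call two matrices linked if a chain of overlapping interval matrices, each containing only $R_0$-matrices, leads from one to the other. Linked matrices have the same degree. We show that the converse fails for every value $d$ of the degree. It becomes true once $O(\log(2+|d|))$ trivial variables are appended, regardless of the order of the matrices. In particular, a constant number of variables suffices to link any $R_0$-matrix of degree one to the identity. We also prove that, as the number of appended variables grows, the homotopy groups of the set of $R_0$-matrices tend to the stable homotopy groups of spheres. Every element of these groups occurs on the boundary of an interval matrix.
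\end{abstract}

\section{Introduction}

\paragraph{Linear complementarity problem.}
Given $A\in\R^{n\times n}$ and $q\in\R^n$, the problem LCP$(A,q)$ asks for vectors $x,y$ with
$$
y=Ax+q,\quad x,y\geq0,\quad x^Ty=0 .
$$
Writing $x$ and $y$ as the positive and negative parts of one vector $z$ turns it into the equation $F_A(z)+q=0$, where
$$
F_A(z):=Az^+-z^- .
$$
The matrix $A$ is an \emph{$R_0$-matrix} if $F_A$ vanishes only at the origin. The map $F_A$ then has a topological degree, denoted $\deg A$, and $\deg A\neq0$ implies solvability for every~$q$. For degree theory of the LCP see \cite{CPS,Gow,HowSto,Mor}.

\paragraph{Interval uncertainty.}
An interval matrix is a set $\{A;\ \underline{A}\leq A\leq\overline{A}\}$. It has a property \emph{strongly} if all its members have it. An entry is \emph{uncertain} if its two bounds differ. The \emph{boundary} consists of the members in which some uncertain entry is at a bound, so it is a $k$-sphere when $k+1$ entries are uncertain.

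Hlad\'{\i}k \cite{Hla} characterized the strong versions of eight matrix classes of LCP theory. For six of them, his tests inspect finitely many real matrices. The exceptions are $R_0$-matrices and their subclass of $R$-matrices, which suggests a look at the shape of these two classes. The second is simple. The $R$-matrices are closed under positive scaling and under adding positive multiples of the all-ones matrix, so they form a star-shaped set, which contains the identity. This paper is about the first.

\paragraph{Problem statement.}
We say that $A$ and $B$ are \emph{linked} if there is a finite sequence of strongly $R_0$ interval matrices such that the first contains $A$, the last contains $B$, and consecutive ones intersect. The degree is constant along such a chain, so a chain carries a proof of solvability from one matrix to another. We ask which matrices are linked. In particular, is every matrix of degree one linked to the identity?

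The answer depends on whether we allow \emph{padding}, that is, replacing $A$ by $A\oplus I_m$. Padding appends $m$ trivial variables that do not interact with the original problem. We prove the following.
\begin{itemize}
\item Without padding, there are unlinked matrices of every degree (Proposition~\ref{propRigid}).
\item Any two matrices of the same order and the same degree $d$ are linked after padding with $m=O(\log(2+|d|))$. The bound does not depend on the order (Proposition~\ref{propPad}).
\item Up to padding, a $k$-sphere of $R_0$-matrices has exactly one invariant besides the degree. It lies in the $k$th stable homotopy group of spheres, and all its values occur on boundaries of interval matrices (Corollary~\ref{corStems}).
\end{itemize}

Deformation to a simpler matrix is a standard way to compute the degree \cite{CPS,HowSto}. Radons and Tonelli-Cueto \cite{RadTon} study the straight-line deformation to the identity for absolute value equations. A different equivalence of LCPs, designed for bifurcation analysis, is studied in \cite{MirCas}. We know of no earlier result on whether equal degrees guarantee a deformation in general order, or on the homotopy groups. The closest analogues are the theorems of Segal \cite{Seg} and Mostovoy \cite{Mos}, which compare spaces of rational maps with spaces of continuous maps.

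\paragraph{Notation.}
We write $e$ for the all-ones vector, $e_i$ for the $i$th unit vector, $\rho$ for the spectral radius, and $A_{I,I}$ for the principal submatrix indexed by~$I$. The set of $R_0$-matrices of order $n$ is $\cR_n$. All constants hidden in $O(\cdot)$ are absolute.

\section{Deformations of $R_0$-matrices}

The set $\cR_n$ is open and interval matrices are convex. Hence two matrices are linked if and only if a path in $\cR_n$ joins them.

We first collect the known facts that we need. Let $A\in\cR_n$. Suppose that each zero $z$ of $F_A+q$ has only nonzero coordinates and that $A_{I,I}$ is nonsingular for $I=\{i;\ z_i>0\}$. Then $\deg A$ is the sum of $\sgn\det A_{I,I}$ over these zeros, where the empty determinant is~$1$ \cite[Sec.~6.1]{CPS}.

Call a map $\R^n\to\R^n$ \emph{admissible} if it is continuous, positively homogeneous and vanishes only at the origin. Let $\cG_n$ be the space of admissible maps, with uniform convergence on the unit sphere. It is homotopy equivalent to the space of self-maps of $S^{n-1}$, and the padding $\Phi\mapsto\Phi\oplus\id$ corresponds to suspension. By Hopf's theorem \cite{Mil}, for $n\geq2$ the degree identifies the path components of $\cG_n$ with~$\Z$.

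For $k\geq1$ and $n\geq k+3$, the evaluation fibration and Freudenthal's theorem identify $\pi_k$ of each component with the stable group $\pi_k^s=\pi_{k+n-1}(S^{n-1})$. In this range, free and based homotopy classes coincide and padding induces isomorphisms; see \cite{Whi}.

\subsection{Matrices from piecewise linear maps}

A \emph{network} with $h$ units and input $\xi$ computes $v\in\R^h$ from the recursion $v=P\xi+Qv^+$, where $Q$ is strictly lower triangular. Its \emph{outputs} are the linear functions of~$v^+$. A \emph{presentation of width $h$} of a map $\Phi\colon\R^n\to\R^n$ is a tuple $\sigma=(A,P_+,P_-,Q,S)$ such that
$$
\Phi(z)=F_A(z)+Sv^+,\qquad v=P_+z^++P_-z^-+Qv^+ .
$$
Here $A$ is an arbitrary square matrix, called the \emph{base}. We associate with $\sigma$ the matrix
$$
M(\sigma):=\begin{pmatrix}A&S\\-P_+-P_-A&I_h-Q-P_-S\end{pmatrix}.
$$
This is a variant of the known passage from piecewise linear equations to LCPs \cite{Gri}. Appending units with zero coefficients pads $M(\sigma)$. In particular, $F_A$ has a presentation with $M(\sigma)=A\oplus I_h$.

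\begin{lemma}\label{lmmPres}
If $\sigma$ presents an admissible map $\Phi$, then $M(\sigma)$ is an $R_0$-matrix. Moreover, $F_{M(\sigma)}$ is joined to $\Phi\oplus\id$ by a path in $\cG_{n+h}$ that depends continuously on~$\sigma$.
\end{lemma}

\begin{proof}
Add $\tau P_-$ times the first block of $F_{M(\sigma)}(z,v)$ to the second block, with $\tau$ going from $0$ to~$1$. The zeros do not change, and we arrive at
$$
\bigl(F_A(z)+Sv^+,\ \ v-P_+z^+-P_-z^--Qv^+\bigr).
$$
Where the second block vanishes, the first equals $\Phi(z)$. So this map is admissible, and it remains so while the first block moves linearly to $\Phi(z)$. Finally, shrink $P_+,P_-,Q$ in the second block to zero. During this stage a zero has $z=0$, and then $v=0$ by triangularity.
\end{proof}

The next lemma runs two networks side by side, a device familiar from connectivity results for neural networks \cite{FreBru}.

\begin{lemma}\label{lmmSeg}
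Let $\sigma,\sigma'$ be presentations of width $h$ of maps $\Phi,\Phi'$, all of whose convex combinations are admissible. Then $M(\sigma)\oplus I_h$ and $M(\sigma')\oplus I_h$ are joined by a path in $\cR_{n+2h}$ that depends continuously on $(\sigma,\sigma')$.
\end{lemma}

\begin{proof}
The two networks together, with base $(1-\tau)A+\tau A'$ and output matrix $\bigl((1-\tau)S,\ \tau S'\bigr)$, present $(1-\tau)\Phi+\tau\Phi'$. By Lemma~\ref{lmmPres}, this gives a path in $\cR_{n+2h}$. At $\tau=0$ the second network does not affect the map, and shrinking its coefficients to zero leads to $M(\sigma)\oplus I_h$. At $\tau=1$ we shrink the first network and reach a matrix that depends only on~$\sigma'$. The same construction for the pair $(\sigma',\sigma')$ joins that matrix to $M(\sigma')\oplus I_h$.
\end{proof}

\begin{corollary}\label{corWidth}
Suppose that $F_A$ and $F_B$ are joined by a path of admissible maps, each of which has some presentation of width at most~$h$. Then $A\oplus I_{2h}$ and $B\oplus I_{2h}$ are linked.
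\end{corollary}

\begin{proof}
Choose finitely many maps along the path, so close that the segments between consecutive ones are admissible, and apply Lemma~\ref{lmmSeg}.
\end{proof}

\subsection{Boundaries of interval matrices}

If the amount of padding is not limited, matrices behave like arbitrary admissible maps. The use of the Stone--Weierstrass theorem below follows the idea of \cite{Mos}. We parametrize an interval matrix with $k$ uncertain entries by $\theta\in[0,1]^k$, one coordinate per entry. All families are assumed continuous.

\begin{proposition}\label{propFam}
Let $X\subseteq[0,1]^k$ be compact.
\begin{enumerate}[(1)]
\item For each family $\Phi_\theta\in\cG_n$, $\theta\in X$, there is an interval matrix with exactly $k$ uncertain entries whose members $M_\theta$, $\theta\in X$, are $R_0$-matrices, and such that the families $F_{M_\theta}$ and $\Phi_\theta\oplus\id$ are homotopic.
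\item Two families $A_\theta,B_\theta\in\cR_n$, $\theta\in X$, are homotopic through $R_0$-matrices after some padding if and only if $F_{A_\theta},F_{B_\theta}$ are homotopic through admissible maps after some padding.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) Let $Y:=\{(z,\theta);\ \|z\|_1=1,\ \theta\in X\}$. The scalar outputs of networks with input $(z,\theta)$ form a vector lattice of continuous functions on~$Y$. Two distinct points of $Y$ are linearly independent or opposite. So any two values can be prescribed at them, by a linear function $\ell$ or by a combination of $\ell^+$ and~$\ell^-$. By the lattice version of the Stone--Weierstrass theorem \cite{Sto}, a vector lattice with this property is dense in $C(Y)$. Hence some network approximates $\Phi_\theta(z)-z$ on $Y$ as closely as we wish.

Put in front of it the units $v_1=e^T(z^++z^-)$ and $v_{j+1}=\theta_jv_1^+$, $j=1,\dots,k$, and feed it with $(z,v_2^+,\dots,v_{k+1}^+)$. With base $I_n$, we obtain presentations $\sigma_\theta$ of maps that are uniformly close to $\Phi_\theta$ on the sphere $\|z\|_1=1$. For a close enough approximation, these maps are admissible and linearly homotopic to $\Phi_\theta$. Each $\theta_j$ occupies one entry of $Q$, and thus one entry of $M_\theta:=M(\sigma_\theta)$. Lemma~\ref{lmmPres} gives the claim.

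(2) ``Only if.'' This follows from $F_{A\oplus I_m}=F_A\oplus\id$.

``If.'' Sample the homotopy at finitely many sufficiently close times. Approximate the intermediate families by families of presentations as in~(1), and present the first and the last by zero networks. After bringing all presentations to a common width, apply Lemma~\ref{lmmSeg} to consecutive families.
\end{proof}

For $k\geq1$, a $k$-sphere of $R_0$-matrices gives a $k$-sphere of admissible maps, and so an element of $\pi_k^s$. We call it the \emph{class} of the sphere.

\begin{corollary}\label{corStems}
Let $k\geq1$.
\begin{enumerate}[(1)]
\item Two $k$-spheres of $R_0$-matrices are homotopic after some padding if and only if they have the same degree and the same class.
\item Every pair in $\Z\times\pi_k^s$ is the degree and the class of the boundary of an interval matrix with $k+1$ uncertain entries.
\item For every $A\in\cR_n$,
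$$
\varinjlim_m\ \pi_k(\cR_{n+m},A\oplus I_m)\cong\pi_k^s .
$$
\end{enumerate}
\end{corollary}

\begin{proof}
For (1) and (2), apply Proposition~\ref{propFam} to the boundary of $[0,1]^{k+1}$. In (3), the class is a homomorphism from the limit to $\pi_k^s$. It is injective by~(1), since a freely contractible sphere is trivial in~$\pi_k$. For surjectivity, take a sphere from (2) of degree $\deg A$. After padding it lies in the component of $A$, by Hopf's theorem and Proposition~\ref{propFam}(2) with $X$ a point.
\end{proof}

If the class of a boundary is nonzero, then the interval matrix is not strongly $R_0$, although all its boundary members are $R_0$-matrices of the same degree.

\subsection{Linking without padding}\label{ssRigid}

Here we use matrices with negative diagonal and nonnegative off-diagonal entries, a classical source of examples of large degree; cf.~\cite{How,Mor}. For such $A$, put $N_{ij}:=a_{ij}/|a_{ii}|$ for $i\neq j$, and $N_{ii}:=0$. Call an index set $I$ \emph{stable} if $\rho(N_{I,I})<1$; the empty set is stable. The Perron--Frobenius theorem shows that $A$ is an $R_0$-matrix if and only if $\rho(N_{I,I})\neq1$ for all~$I$. For $q>0$, the supports of the solutions of the LCP are exactly the stable sets, so
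\begin{equation}\label{eqEuler}
\deg A=\sum_{I\text{ stable}}(-1)^{|I|}.
\end{equation}

Write $N(ijk)=N_{ij}N_{jk}N_{ki}$, and similarly for other closed walks. We need two observations. First, in a stable set $I$, the closed walks of a given length $r$ from a given vertex have products summing to less than~$1$, since $((N_{I,I})^r)_{ii}\leq\rho(N_{I,I})^r$. Second, if $I=\{i,j,k\}$ is not stable but its pairs are, then $\det(I_3-N_{I,I})\leq0$, that is,
\begin{equation}\label{eqTriple}
N(ij)+N(jk)+N(ki)+N(ijk)+N(ikj)\geq1 .
\end{equation}

\begin{proposition}\label{propRigid}
For every integer $d$ there are $R_0$-matrices $A$ of degree $d$ and of arbitrarily large order such that each matrix linked to $A$ has negative diagonal and positive off-diagonal entries.
\end{proposition}

\begin{proof}
We use graphs in which each edge $\{u,v\}$ carries integer weights $w_{uv},w_{vu}$ with $w_{uv}+w_{vu}=-16$. The weight of a walk is the sum of the weights of its arcs.

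\emph{A gadget.}
Take vertices $a,b,o,v_1,\dots,v_5$ and put $(x_1,\dots,x_5):=(a,b,a,b,o)$, with indices modulo~$5$. Let $w_{ab}=-8$, give the triangle $abo$ weight~$1$, and let $w_{v_jv_{j+1}}=-1$. The closed walk $x_1\dots x_5$ has weight $-15$. Choose $\alpha_j=w_{x_jv_j}$ and $\beta_j=w_{v_jx_{j-1}}$ so that
$$
v_jv_{j+1}x_j\ \text{ has weight }1,\qquad x_{j-1}x_jv_j\ \text{ has weight }-1 .
$$
These conditions prescribe the sums $\alpha_j+\beta_{j+1}$ and $\alpha_j+\beta_j$. Both groups of sums add up to $10$, so an integer solution exists. Now replace $v_1$ by $640$ copies with the same weights, and give weight $-8$ to all remaining arcs. The result is a complete graph $\Gamma$ on $647$ vertices. All arcs within the set $V$ of its vertices other than $a,b,o$ have negative weights. Let $L$ be the maximum of $|w_{uv}+8|$ in~$\Gamma$.

\emph{A graph with a gadget on each arc.}
Take a complete $648$-partite graph with parts of size~$\nu$. Independently for each edge, choose $w_{uv}+8$ uniformly from $\{-2L,\dots,2L\}$. Fix an arc $ab$ and condition on $w_{ab}+8=s$. Modify the weights of $\Gamma$ by adding $\psi(v)-\psi(u)$ to $w_{uv}$, where $\psi(a)=-\lfloor s/2\rfloor$, $\psi(b)=\lceil s/2\rceil$, and $\psi=0$ elsewhere. This gives $ab$ the required weight and keeps all weights in the allowed range. The weights of closed walks and of arcs within $V$ do not change.

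There are $\nu$ disjoint ways to place the other $645$ vertices of $\Gamma$ in distinct further parts. Each matches the modified weights with a constant positive probability, independently of the others. By the union bound, with probability tending to $1$ as $\nu\to\infty$, every arc is the arc $ab$ of such a copy of~$\Gamma$.

Consider also the transversals, that is, the sets with one vertex in each part. The fraction of them in which all weights are $-8$ has a constant mean $\kappa>0$. So it is at least $\kappa/2$ with probability at least $\kappa/2$. For large $\nu$, fix weights with both properties.

\emph{The matrix.}
Put $N_{uv}:=T^{w_{uv}}$ on the arcs, $N_{uv}:=2$ for distinct vertices of the same part, and $A:=N-I_n$. Call an oriented triangle \emph{heavy} if its weight is~$1$. For large $T$ we have $N(uv)<1/10$ on all edges and $N(uvw)>1$ on all heavy triangles. Moreover, the sets $V$ and $\{x_{j-1},x_j,v_j\}$ of all gadgets are stable, and so are the above transversals. A small perturbation preserves all this and makes $A$ an $R_0$-matrix.

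A stable set meets each part at most once, so \eqref{eqEuler} gives
$$
\deg A\geq\tfrac{\kappa}{2}\nu^{648}-O(\nu^{647})\geq d
$$
for large $\nu$. A new vertex, joined to all others by entries $2$ in both directions, adds just one stable set, a singleton. Adding such vertices lowers the degree to exactly~$d$.

\emph{Rigidity.}
Suppose that an off-diagonal entry vanishes somewhere on a path in $\cR_n$ starting at $A$, and stop the path the first time this happens. The diagonal stays negative, because an $R_0$-matrix has no nonnegative column with a zero diagonal entry. No $\rho(N_{I,I})$ passes through $1$, so the stable sets do not change. We claim that along the whole path
\begin{equation}\label{eqBoot}
N(uv)\leq\tfrac1{10}\ \text{ on edges},\qquad N(uvw)\geq\tfrac12\ \text{ on heavy triangles}.
\end{equation}
This is true at the start. By continuity, it suffices to show that whenever these inequalities all hold, they all hold strictly.

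For a heavy triangle, $N(uwv)=N(uv)N(vw)N(wu)/N(uvw)\leq0.002$, so \eqref{eqTriple} gives $N(uvw)\geq0.698$. For an edge $ab$, take its gadget and any one copy of~$v_1$. Comparing arcs, we get
$$
N(ab)\,N(abo)\prod_{j=1}^5N(v_jv_{j+1}x_j)=N(v_1\dots v_5)\prod_{j=1}^5N(x_{j-1}x_jv_j).
$$
The last five factors are less than $1$ by stability, so $N(v_1\dots v_5)\geq N(ab)/64$. The $640$ copies of $v_1$ give distinct closed walks through $v_2$ in the stable set~$V$. Hence $10N(ab)<1$, and the claim follows.

Every arc lies in a heavy triangle, so its entry is positive at the end of the path by \eqref{eqBoot}. Every pair that is not an edge is unstable, so its entries are positive too. This is a contradiction.
\end{proof}

Such a matrix is not linked to any padded matrix. Since there are padded matrices of the same order and degree, every degree contains unlinked matrices. For $d=1$ we obtain the following.

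\begin{corollary}
There is an $R_0$-matrix of degree one that is not linked to the identity, and hence not to any $R$-matrix.
\end{corollary}

\subsection{Linking with little padding}

Hopf's theorem is proved by cancelling solutions of opposite signs \cite{Mil}. An LCP may have exponentially many solutions, and a small network cannot record an arbitrary subset of them. We will cancel them in an order in which two parallel hyperplanes always describe the surviving ones.

Fix a matrix $A$ of order $n\geq2$. We consider maps $\Phi=(G,g)$ of $(z,t)\in\R^n\times\R$, where $G$ has values in $\R^n$ and $g$ is scalar. The \emph{size} of a function is the least number of units in a network with input $(z^+,z^-,t^+,t^-)$ that outputs it. The \emph{cost} of $\Phi$ is the size of $(G-F_A(z),\,g)$, and the cost of a path is the largest cost of its members. A map of cost $h$ has a presentation of width $h+2$ with base $A\oplus I_1$, and the values of $G-F_A$ span a space of dimension at most~$h$.

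The \emph{marked set} of an admissible map is $Z(\Phi):=\{G=0,\ g>0\}$. It meets the unit sphere in a compact set. We say that $\Phi$ marks $p\in\R^n$ if $(p,1)\in Z(\Phi)$. Two admissible maps \emph{agree} if they have the same marked set and the same $G$ near it. If $\Phi_1,\Phi_2$ have disjoint marked sets, a \emph{union} of them is an admissible map with marked set $Z(\Phi_1)\cup Z(\Phi_2)$ and with $G=G_i$ near $Z(\Phi_i)$. All paths below consist of admissible maps.

\begin{lemma}\label{lmmGlue}
Let $\Phi_1,\Phi_2$ be admissible and of cost at most $h$.
\begin{enumerate}[(1)]
\item If they agree, then they are joined by a path of cost $O(h)$.
\item If their marked sets are disjoint, then they have a union of cost $O(h)$.
\item Suppose that a path of cost at most $h$ joins $\Phi_1$ to $\Phi_1'$, and that its marked sets avoid $Z(\Phi_2)$. Then a path of cost $O(h)$ joins a union of $\Phi_1,\Phi_2$ to a union of $\Phi_1',\Phi_2$.
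\end{enumerate}
\end{lemma}

\begin{proof}
Let $E$ be a subspace of dimension $O(h)$ that contains the values of both maps $G_i-F_A$. Let $\Pi\colon\R^n\to\R^{\dim E}$ be linear and injective on $E$, and let $Y$ be the set of unit vectors $(z,t)$ with $F_A(z)\in E$. If a map differs from $F_A$ by an $E$-valued map, then its unit zeros lie in~$Y$. Put
$$
g_i^\lambda:=g_i-\lambda\|\Pi G_i\|_1,\qquad X_i^\lambda:=Y\cap\{g_i^\lambda\geq0\}.
$$
For each $\lambda\geq0$, the map $(G_i,g_i^\lambda)$ is admissible and has cost $O(h)$. On $Y$ we have $G_i\in E$, so there $\Pi G_i=0$ implies $G_i=0$. Thus the compact sets $X_i^\lambda$ decrease to $Y\cap Z(\Phi_i)$ as $\lambda\to\infty$.

(1) Let $U$ be an open neighbourhood of the marked set on which $G_1=G_2$ and $g_1,g_2>0$. Increase $\lambda$ from $0$ until both $X_i^\lambda$ lie in $U$, and join the maps $(G_i,g_i^\lambda)$ by a segment. A unit zero of a map on the segment lies in $X_1^\lambda\cup X_2^\lambda\subseteq U$. At this point $G_1=G_2=0$, so both $g_i^\lambda=g_i$ are positive, a contradiction.

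(2) Choose $\lambda$ so that $X_1^\lambda\cap X_2^\lambda=\emptyset$. Then $g_2^\lambda<0$ on $X_1^\lambda$. So for large $\mu$, the function $\delta:=\mu(g_2^\lambda)^-$ is strictly greater than $\|\Pi(G_1-G_2)\|_\infty$ on $X_1^\lambda$. Let $D$ arise from $\Pi(G_1-G_2)$ by truncating each coordinate to $[-\delta,\delta]$, and put
$$
G:=G_2+(\Pi|_E)^{-1}D,\qquad g:=\max\{g_1^\lambda,g_2^\lambda\}.
$$
The cost is $O(h)$. We have $G=G_i$ on $X_i^\lambda$ and near $Z(\Phi_i)$. A unit zero of $G$ with $g\geq0$ lies in some $X_i^\lambda$, hence in $Z(\Phi_i)$, and so it has $g>0$. Therefore $(G,g)$ is a union.

(3) Admissibility and disjointness of the marked set from $Z(\Phi_2)$ are open conditions. So we may replace the path by a polygonal one with corners on it. On each segment one subspace $E$ serves all maps, and by compactness so do one $\lambda$ and one~$\mu$. The formula in (2) then gives a path of unions. At a corner, the two unions obtained agree, and we join them by~(1).
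\end{proof}

For $s\in\{\pm1\}^n$, let $J_s$ be the matrix of $F_A$ on the orthant with signs~$s$. In particular, $J_{-e}=I_n$. Given an index $i$, put
$$
\omega(z):=\sum_{j\neq i}(s_jz_j)^-,\qquad K:=\{(z,t);\ \omega(z)=0\}.
$$
The set $K$ corresponds to two adjacent orthants. On it, $F_A(z)=J_sz+(s_iz_i)^-f$ for some vector~$f$.

\begin{lemma}\label{lmmLoc}
Let $(H,\gamma)$ be admissible with marked set in the interior of $K$, and let $(H-J_sz,\gamma)$ have size at most~$h$. For all large $\lambda$, the map
$$
G:=F_A(z)-J_sz-(s_iz_i)^-f+H,\qquad g:=\gamma-\lambda\omega
$$
is admissible, agrees with $(H,\gamma)$ and has cost at most $h+2$. If $H$, $\gamma$ and $A$ vary continuously over a compact interval, one $\lambda$ serves throughout.
\end{lemma}

\begin{proof}
On $K$ we have $(G,g)=(H,\gamma)$. Consider the compact set of unit zeros of $G$ with $\gamma\geq0$. Those in $K$ are marked by $(H,\gamma)$, so they are interior to~$K$. The others therefore form a compact set on which $\omega>0$, and on it $g<0$ for large~$\lambda$. For a family, apply the same argument on the product with the parameter interval. The bound on the cost is immediate.
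\end{proof}

We call $(G,g)$ a \emph{localization} of $(H,\gamma)$.

\begin{proposition}\label{propPad}
There is an absolute constant $C$ with the following property. If $A,B\in\cR_n$ have the same degree $d$, then $A\oplus I_m$ and $B\oplus I_m$ are linked for every $m\geq C\log(2+|d|)$.
\end{proposition}

\begin{proof}
By padding once and perturbing, we may assume that $n\geq2$ and that all principal minors of $A$ and $B$ are nonzero. Put $h:=\lceil\log_2(4|d|+4)\rceil$, and call a map or a path \emph{cheap} if its cost is $O(h)$. The constants will not accumulate, because each map that we use is built afresh by a bounded number of applications of the two lemmas. We join $F_{A\oplus I_1}$ by a cheap path to a standard map.

\emph{Windows.}
Choose a generic $q$ with a negative entry. The zeros $p_1,\dots,p_l$ of $F_A+q$ have only nonzero coordinates. None lies in the negative orthant, where $F_A(z)=z$. Their signs $\varepsilon_j$, the signs of the determinants $\det J_s$ of their orthants, add up to~$d$. Order the zeros so that a generic linear function $\ell$ increases strictly along them.

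A \emph{window} is a cyclic interval $W\subseteq\{1,\dots,l\}$, possibly empty or full. For a suitable sign and suitable $\alpha<\beta$ different from all $\ell(p_j)$, the map
$$
\Bigl(F_A(z)+tq,\ \ \min\bigl\{t,\ \pm\min\{\ell(z)-\alpha t,\ \beta t-\ell(z)\}\bigr\}\Bigr)
$$
marks exactly the points $p_j$, $j\in W$. It has cost $O(1)$, and it is admissible because $A\in\cR_n$. For the full window it agrees with $(F_A(z)+tq,\,t)$, which is joined to $F_{A\oplus I_1}$ by shrinking~$q$.

\emph{Counters.}
We use the usual sawtooth of logarithmic size (cf.~\cite{Tel}),
$$
\varphi(u,t):=\Bigl|\cdots\bigl|\,\bigl||u|-2^{h-1}t\bigr|-2^{h-2}t\bigr|\cdots-2t\Bigr|-t .
$$
For $|u|\leq2^h$ we have $\varphi(u,1)=\dist(u,2+4\Z)-1$. Put
$$
H:=(\varphi(z_1,t),\ z_2+t,\ \dots,\ z_n+t).
$$
The nonzero zeros of $H$ form the rays through $(r,1)$, where $r=(u,-1,\dots,-1)$ with $u$ odd and $|u|<2^h$. Near such a ray, $H=\diag(\varepsilon,1,\dots,1)(z-tr)$. The sign $\varepsilon=\varphi(u+1,1)$ alternates as $u$ runs through the odd numbers. For an integer $c$ with $|c|\leq|d|+1$, let
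$$
\gamma_c:=\min\{-z_1,\ z_1+4|c|t,\ \pm\varphi(z_1+t,t)\},
$$
with the plus sign if and only if $c\geq0$. Then $(H,\gamma_c)$ is admissible and marks $|c|$ points of sign $\sgn c$, all in the open negative orthant. Its localization is cheap, and we call it the \emph{counter}~$c$.

The \emph{state} of a window $W$ is a cheap union of its map with the counter
$$
c(W):=d-\sum_{j\in W}\varepsilon_j .
$$
It is defined when $|c(W)|\leq|d|+1$. By Lemma~\ref{lmmGlue}(1), it is unique up to a cheap path.

\emph{Moving one point.}
Let $j\in W$ and $W':=W\setminus\{j\}$, and suppose that both are windows with defined states. We show that a cheap path joins these states. Put $\varepsilon:=\varepsilon_j$ and $c:=c(W)$, so that $c(W')=c+\varepsilon$.

A \emph{particle} is a map $(J(z-tp),\,t)$ with $J$ nonsingular. It marks the single point~$p$. Let $\tilde J_s$ arise from $J_s$ by multiplying the first column by $\pm1$ so that $\sgn\det\tilde J_s=\varepsilon$. In the orthant of $p_j$ we have $\tilde J_s=J_s$. So the state of $W$ agrees with a union of the map of $W'$, the counter $c$, and the particle with $p=p_j$ and $J=\tilde J_s$.

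We can move this particle to any unoccupied point of the open negative orthant. Since $n\geq2$, there is a polygonal route that avoids the other marked points and crosses the coordinate hyperplanes one at a time, finitely often. In the orthant $s$ we use $J=\tilde J_s$. When $p$ reaches the hyperplane $z_i=0$ between orthants $s$ and $s'$, we pause and deform $\tilde J_s$ into $\tilde J_{s'}$. These matrices differ only in columns $1$ and $i$, and their determinants have the same sign. So the deformation can be done through nonsingular matrices with the other columns fixed. At all times, $J(z-tp)-J_sz$ is a linear function of $z_1,z_i,t$, and so it has size $O(1)$. We localize each piece of the motion and join the pieces by Lemma~\ref{lmmGlue}(1). Then Lemma~\ref{lmmGlue}(3) gives a cheap path of unions. The particle arrives with $J=\diag(\varepsilon,1,\dots,1)$.

If $|c+\varepsilon|>|c|$, send the particle to the additional point of the counter $c+\varepsilon$. The result agrees with the state of~$W'$.

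Otherwise, let $r=(u,-1,\dots,-1)$ be the point marked by the counter $c$ but not by the counter $c+\varepsilon$. Its sign is $-\varepsilon$. Send the particle to $r+\frac12e_1$. These two points, together with the first component near them, are described by the admissible map
$$
\Bigl(\varepsilon\bigl(|z_1-(u+\tfrac14)t|-\tau t\bigr),\ z_2+t,\ \dots,\ z_n+t,\ t\Bigr)
$$
with $\tau=\frac14$. As $\tau$ decreases to $-\frac14$, they merge and disappear without meeting any other marked point. Lemmas \ref{lmmLoc} and~\ref{lmmGlue} again give a cheap path to the state of~$W'$.

\emph{The order of the moves.}
We must pass from the full window to the empty one, adding or removing one index at a time and keeping $|c(W)|\leq|d|+1$. We use the parity argument of the mountain climbing theorem \cite{GooPac}. Assume $l>0$, since otherwise there is nothing to do. Append $|d|$ auxiliary terms $-\sgn d$ to $\varepsilon_1,\dots,\varepsilon_l$. The new sequence has length $l'$ and sum zero. Rotate it cyclically so that its partial sums $S_0,\dots,S_{l'}$ are nonnegative.

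Form a graph on the pairs $0\leq a\leq b\leq l'$ with $S_a=S_b$. Two pairs are adjacent if both coordinates differ by exactly one. Let $u_a$ and $w_a$ count the indices $a\pm1$ at which $S$ is greater and smaller than $S_a$, respectively. A pair with $a<b$ has $b-a\geq2$, so it has $u_au_b+w_aw_b$ neighbours. This number is even if both indices are interior, because then $u_a+w_a=u_b+w_b=2$. It is $2$ if just one index is an endpoint, and it is $1$ for $(0,l')$. Each component has an even number of vertices of odd degree, so some walk leads from $(0,l')$ to a pair with $a=b$.

Follow this walk up to the first such pair, changing $a$ and $b$ one after the other. The original terms in positions $a+1,\dots,b$ form a window $W$, which changes by at most one index at each step. The number $c(W)+S_b-S_a$ equals $d$ plus the sum of the auxiliary terms in these positions, so it lies between $0$ and~$d$. Since $|S_b-S_a|\leq1$, we get $|c(W)|\leq|d|+1$.

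\emph{Changing the base.}
We have joined $F_{A\oplus I_1}$ by a cheap path to the localization of $(H,\gamma_d)$ with respect to~$A$. The same can be done for~$B$. Since $J_{-e}=I_n$ for every matrix, Lemma~\ref{lmmLoc} applies to $(H,\gamma_d)$ along the whole segment from $A$ to $B$; notice that the lemma does not require an $R_0$-matrix. This joins the two localizations. All maps on the resulting path from $F_{A\oplus I_1}$ to $F_{B\oplus I_1}$ have presentations of width $O(h)$, and Corollary~\ref{corWidth} completes the proof.
\end{proof}

\begin{corollary}
There is an absolute constant $m$ such that, for every $n$ and every $A\in\cR_n$,
\begin{enumerate}[(1)]
\item $A\oplus I_m$ is linked to the identity if and only if $\deg A=1$;
\item $A\oplus I_m$ is linked to a matrix whose LCP is unsolvable for some $q$ if and only if $\deg A=0$.
\end{enumerate}
\end{corollary}

\begin{proof}
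``If.'' Apply Proposition~\ref{propPad} with $B=I_n$ and with $B=\diag(-1,1,\dots,1)$.

``Only if.'' Linking and padding preserve the degree.
\end{proof}

\section{Examples}

\begin{example}
The matrices of Proposition~\ref{propRigid} are very large, but for degree two order three is enough. Let
$$
A=\begin{pmatrix}-1&2&2\\-2&3&6\\-2&6&3\end{pmatrix}.
$$
In the notation of Section~\ref{ssRigid}, the matrices with all $N(ij)>1$ form an open and closed subset $U$ of~$\cR_3$. Principal pivoting preserves the $R_0$ property, and the pivot on $a_{11}$ takes $A$ to $2ee^T-3I_3\in U$. For $q=e$, the solutions of LCP$(A,q)$ are $0$ and $(5,1,1)^T$. Since $\det A=3$, we get $\deg A=2$.

Follow a path in $\cR_3$ from $A$, and write its members as $\left(\begin{smallmatrix}-\alpha&b^T\\-c&B\end{smallmatrix}\right)$. As long as $\alpha>0$, the pivoted matrix stays in~$U$. This gives $b,c>0$ and, for $i\neq j$,
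$$
0<\alpha B_{jj}<b_jc_j,\qquad c_ib_j<\alpha B_{ij},\qquad\text{whence}\qquad B_{jj}b_ic_i<\alpha B_{ij}B_{ji}.
$$
Suppose that $\alpha$ reaches zero. At that moment the last two columns are nonnegative, so $B_{jj}>0$, and the inequalities force $cb^T=0$. If $c=0$, the first column vanishes. If $b=0$, take a solution $x$ of LCP$(B,-c)$, which exists by strict copositivity; then $(1,x)$ solves the homogeneous problem. Both cases contradict the $R_0$ property.

Hence the signs of the diagonal never change. The three cyclic relabellings of $A$ all have degree two, and no two of them are linked.
\end{example}

\begin{example}
For $\theta\in[0,2]^k$, let
$$
A_\theta=\begin{pmatrix}k&-e^T&2e^T\\-\theta&I_k&0\\e&-I_k&I_k\end{pmatrix}.
$$
In a solution $(x_0,x',x'')$ of the homogeneous problem, the last two block rows force $x'=x_0\theta$ and $x''=x_0(\theta-e)^+$. The first row then has the value $x_0\|\theta-e\|_1$. So the midpoint is the only member of this interval matrix that is not an $R_0$-matrix. In particular, for any number of uncertain entries, all proper faces can be strongly $R_0$ while the interval matrix is not. For $k\geq2$ the class of the boundary is zero, because increasing the top left entry makes the whole interval matrix strongly~$R_0$. A zero class is thus necessary but not sufficient for the strong property.
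\end{example}

\begin{example}
For a nonsingular $L\in\R^{n\times n}$, let
$$
A_L=\begin{pmatrix}L&I_n-L\\I_n-L&L\end{pmatrix}.
$$
The two blocks of $F_{A_L}(z,z')$ add up to $z+z'$, and for $z'=-z$ the first equals~$Lz$. As in Lemma~\ref{lmmPres}, it follows that $A_L\in\cR_{2n}$ and that $F_{A_L}$ deforms to $L\oplus\id$, continuously in~$L$.

Let $L$ run through the multiplications by unit complex numbers or by unit quaternions. The resulting classes are those of the Hopf maps, which generate $\pi_1^s=\Z/2$ and $\pi_3^s=\Z/24$ \cite{Whi}. We obtain a loop in $\cR_4$ and a $3$-sphere in $\cR_8$ that no padding makes contractible. By Corollary~\ref{corStems}, their $j$-fold multiples become contractible after padding exactly when $2\mid j$ and $24\mid j$, respectively.
\end{example}

\section{Conclusion}

Any quantity that is constant on each strongly $R_0$ interval matrix, and that ignores trivial variables, is a function of the degree. In a fixed order there are further invariants, even in degree one. They disappear after padding by an amount that depends only on the degree, and at most logarithmically. For spheres of matrices, exactly the stable homotopy groups of spheres survive padding.

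We have not tried to optimize the constant in Proposition~\ref{propPad}, and we do not know whether the dependence on the degree is necessary. Two further questions remain open. One is the least order of a matrix of degree one that is not linked to the identity. The other is whether the padding in Corollary~\ref{corStems}(1) can also be bounded independently of the order.

\begin{thebibliography}{99}

\bibitem{CPS}
R.~W. Cottle, J.-S. Pang, and R.~E. Stone.
\emph{The Linear Complementarity Problem}. SIAM, Philadelphia, 2009.

\bibitem{FreBru}
C.~D. Freeman and J.~Bruna.
Topology and geometry of half-rectified network optimization. In \emph{ICLR}, 2017.

\bibitem{GooPac}
J.~E. Goodman, J.~Pach, and C.~K. Yap.
Mountain climbing, ladder moving, and the ring-width of a polygon. \emph{Amer. Math. Monthly}, 96:494--510, 1989.

\bibitem{Gow}
M.~S. Gowda.
Applications of degree theory to linear complementarity problems. \emph{Math. Oper. Res.}, 18:868--879, 1993.

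\bibitem{Gri}
A.~Griewank, J.-U. Bernt, M.~Radons, and T.~Streubel.
Solving piecewise linear systems in abs-normal form. \emph{Linear Algebra Appl.}, 471:500--530, 2015.

\bibitem{Hla}
M.~Hlad\'{\i}k.
Stability of the linear complementarity problem properties under interval uncertainty. arXiv:1908.07925, 2019.

\bibitem{How}
R.~Howe.
On a class of linear complementarity problems of variable degree. In \emph{Homotopy Methods and Global Convergence}. Plenum, New York, 1983.

\bibitem{HowSto}
R.~Howe and R.~Stone.
Linear complementarity and the degree of mappings. In \emph{Homotopy Methods and Global Convergence}. Plenum, New York, 1983.

\bibitem{Mil}
J.~Milnor.
\emph{Topology from the Differentiable Viewpoint}. University Press of Virginia, 1965.

\bibitem{MirCas}
F.~Miranda-Villatoro, F.~Casta\~nos, and A.~Franci.
Equivalence of linear complementarity problems: theory and application to nonsmooth bifurcations. arXiv:2108.06917, 2021.

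\bibitem{Mor}
W.~D. Morris, Jr.
On the maximum degree of an LCP map. \emph{Math. Oper. Res.}, 15:423--429, 1990.

\bibitem{Mos}
J.~Mostovoy.
Spaces of rational maps and the Stone--Weierstrass theorem. \emph{Topology}, 45:281--293, 2006.

\bibitem{RadTon}
M.~Radons and J.~Tonelli-Cueto.
Generalized Perron roots and solvability of the absolute value equation. arXiv:1912.08157.

\bibitem{Seg}
G.~Segal.
The topology of spaces of rational functions. \emph{Acta Math.}, 143:39--72, 1979.

\bibitem{Sto}
M.~H. Stone.
The generalized Weierstrass approximation theorem. \emph{Math. Mag.}, 21:167--184, 237--254, 1948.

\bibitem{Tel}
M.~Telgarsky.
Benefits of depth in neural networks. In \emph{COLT}, 2016.

\bibitem{Whi}
G.~W. Whitehead.
\emph{Elements of Homotopy Theory}. Springer, New York, 1978.

\end{thebibliography}

\end{document}
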